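# Stability of the expected information gain under arbitrary additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the noise distribution in a Bayesian inverse problem governs the error in the expected information gain caused by a surrogate observation map. For every additive noise, we show that a single linear test problem determines the worst-case error over all priors and nonlinear models, up to a logarithm for general surrogates and up to a constant for unbiased ones. Suppose that translating the noise by $\delta$ moves it by order $\delta^\alpha$ in squared Hellinger distance. Then a surrogate of accuracy $\delta$ causes a worst-case error of exact order $\delta^{\min\{\alpha,1\}}$ if $\alpha\neq1$, whereas the known square-root estimate gives at best $\delta^{\alpha/2}$. At $\alpha=1$ a logarithm may be lost. It is never lost for densities of bounded variation, for which we find the optimal Lipschitz constant. For Gaussian noise and unbiased surrogates of root-mean-square accuracy $\delta$, the worst-case error is asymptotic to $\sqrt{2/\pi}\,\delta^2\sqrt{\log(1/\delta)}$.

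## 1. Introduction

Bayesian optimal experimental design ranks experiments by an expected utility, most often the expected information gain (Chaloner and Verdinelli, 1995; Huan, Jagalur and Marzouk, 2024). In inverse problems the data are modelled as

$$y=\mathcal G(x;d)+\epsilon\in\mathbb R^p, \tag{1.1}$$

where $x$ is an unknown with prior $\mu_0$, $d$ is the design and $\epsilon$ is independent noise. The expected information gain $U(d)$ is the mutual information between the unknown and the data. Since $\mathcal G$ is expensive to evaluate, one usually optimizes the utility $U_N$ of a surrogate $\mathcal G_N$ instead.

Duong, Helin and Rojo-Garcia (2023) proved that $\sup_d|U(d)-U_N(d)|=O(\sqrt\psi)$, where $\psi$ bounds the prior-averaged Kullback–Leibler divergence between the two likelihoods. For Gaussian noise, under a fourth-moment assumption, this is linear in the $L^2(\mu_0)$-error $\delta$ of the surrogate. They showed that the rate is attained by the simplest of models, $\mathcal G(x)=ax$ with a normal prior.

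This linear test problem can be posed with any noise, which suggests a question. *Is it always the worst case, and is the square root still the correct rate when the noise is not Gaussian?* Familiar models are affected. For uniform noise, $\psi$ is infinite unless the surrogate is exact. For a density with a jump or a pole, $\sqrt\psi$ is of larger order than $\delta$ even when it is finite.

Later stability results in experimental design treat Gaussian-mixture approximations of the evidence (Chen, Helin, Hyvönen and Suzuki, 2025) or other utilities (Helin, Marzouk and Rojo-Garcia, 2025; Wu, Liang and Yang, 2026). The closest work is in information theory. Wu and Verdú (2012) and Polyanskiy and Wu (2016) proved Wasserstein continuity estimates for Gaussian channels, and the latter also for densities whose score grows at most linearly. Goldfeld, Greenewald, Nuradha and Reeves (2022, Lemma 1) weakened this to finite Fisher information. For noise with Fisher information $J$, their inequality gives the error bound $\sqrt J\,\delta$. When $J=\infty$, one can use continuity of entropy in total variation (Ghourchian, Gohari and Amini, 2017). This requires bounded densities and moment conditions and loses a logarithm, and we shall see that it can miss the exponent by a factor of two. We know of no earlier determination of the rate for general noise.

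### 1.1. Our contribution

Let $L(s)$ be the expected information gain of $\mathcal G(x)=sx$ with a standard normal prior on $\mathbb R^p$.

- For every noise distribution, the worst-case error lies between multiples of $\delta\sup_{s\ge\delta}L(s)/s$ and $\delta\int_\delta^\infty L(s)s^{-2}\,ds$ (Theorem 3.2). For unbiased surrogates with $L^4$-error $\delta$, it is comparable to $L(\delta)$ (Theorem 3.3).
- For $0<\alpha<1$, the utility is $\alpha$-Hölder stable if and only if the *squared* Hellinger distance between translates of the noise is $O(\delta^\alpha)$ (Theorem 3.4). Thus the square root disappears.
- The utility is Lipschitz stable for every noise density of bounded variation, with a constant that is attained by uniform noise (Theorem 3.5). We also improve $\sqrt J$ to the optimal $\sqrt J/2$.
- For Gaussian noise, unbiased surrogates improve the rate from $\sqrt\psi$ to $\psi\sqrt{\log(1/\psi)}$, and we find the exact constant (Theorem 4.1).

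### 1.2. Structure of the paper

Section 2 fixes notation and collects elementary facts. Section 3 states and proves the results for general noise, and Section 4 treats Gaussian noise. Section 5 works out three examples that establish the remaining sharpness claims.

## 2. Preliminaries

### 2.1. Information and distances between measures

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$. A random vector is *simple* if it takes finitely many values. The vectors $W,W'$ are standard normal in $\mathbb R^p$, independent of each other and of everything else. The relation $a\asymp b$ means that $a/b$ stays between two positive constants as the argument tends to zero.

The Hellinger distance is normalized by $d_{\rm Hell}^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $2d^2_{\rm Hell}\le D_{\rm KL}$. We use three standard properties of the mutual information $I$: the chain rule, the data processing inequality, and lower semicontinuity under weak convergence of the joint law (Polyanskiy and Wu, 2025).

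If $\xi$ has density $f$, its Fisher information is $J(\xi)=4\int|\nabla\sqrt f|^2$. When this is finite, the score $\sigma=\nabla\log f(\xi)$ is centred and $J(\xi)=\mathbb E|\sigma|^2$. For $Z$ independent of $\xi$, the score of $Z+\xi$ is $\mathbb E[\sigma\mid Z+\xi]$, and hence $J(Z+\xi)\le J(\xi)$ (Stam, 1959; Blachman, 1965).

Put $B(a)=-a\log a-(1-a)\log(1-a)$ and $\ell(a)=\log\frac a{1-a}$. The function $\ell$ is the quantile function of the logistic law, and it satisfies $\int_0^1\ell=0$ and $\int_0^1\ell^2=\pi^2/3$. The following extremal property of that law is known; see Klein, Mangold and Doll (2016).

**Lemma 2.1.** *A bounded real random variable $\gamma$ with distribution function $F$ satisfies*

$$\int_{\mathbb R}B(F(x))\,dx=\int_0^1F^{-1}(a)\ell(a)\,da\le\frac{\pi}{\sqrt3}\|\gamma\|_2 .$$

*Proof.* Insert $B(a)=\int_a^1\ell$, and apply Fubini's theorem and the Cauchy–Schwarz inequality. ∎

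### 2.2. Bayesian optimal experimental design with additive noise

Fix an arbitrary law for $\epsilon$ on $\mathbb R^p$. All signals $Z,\tilde Z$ are square integrable and jointly independent of $\epsilon$. Define

$$\mathcal U(Z)=I(Z;Z+\epsilon)\in[0,\infty].$$

For $X\sim\mu_0$ we have $U(d)=\mathcal U(\mathcal G(X;d))$ and $U_N(d)=\mathcal U(\mathcal G_N(X;d))$. The *stability modulus* of the noise is

$$\omega(\delta)=\sup\big\{|\mathcal U(Z)-\mathcal U(\tilde Z)|:\ \|Z-\tilde Z\|_2\le\delta\big\},$$

where pairs with two infinite utilities are omitted. If $\delta_N=\sup_d\|\mathcal G(X;d)-\mathcal G_N(X;d)\|_2$, the utilities are finite and $d_N^*$ maximizes $U_N$, then

$$\sup_d|U(d)-U_N(d)|\le\omega(\delta_N),\qquad \sup_dU(d)-U(d_N^*)\le2\omega(\delta_N). \tag{2.1}$$

Every pair $(Z,\tilde Z)$ arises from an inverse problem, namely the one with $X=(Z,\tilde Z)$. Thus $\omega$ is the smallest function for which the first inequality always holds.

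We call a surrogate *unbiased* if $\mathbb E[Z\mid\tilde Z]=\tilde Z$. Every conditional expectation of $\mathcal G(X;d)$ is unbiased. Examples are cell averages and the optimal ridge approximations used in parameter dimension reduction (Zahm, Constantine, Prieur and Marzouk, 2020). For $r\in\{2,4\}$, let $\omega_r^\circ(\delta)$ be the same supremum taken over unbiased pairs with $\|Z-\tilde Z\|_r\le\delta$.

We compare these moduli with two explicit functions of the noise,

$$L(s)=\mathcal U(sW),\qquad \eta(s)=\sup_{|h|\le s}d^2_{\rm Hell}\big(\mathrm{law}(\epsilon),\mathrm{law}(\epsilon+h)\big),\qquad s>0.$$

Note that $L>0$, because no probability measure is translation invariant.

**Lemma 2.2.** *The function $L$ is nondecreasing, and $L(\sqrt n\,s)\le nL(s)$ for $n\in\mathbb N$. Either $L\equiv\infty$, or $L$ is finite, $L(0+)=0$ and $L(s)=O(\log s)$ as $s\to\infty$.*

*Proof.* The chain rule gives

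$$L(\sqrt{r^2+s^2})=L(s)+I(W';\,rW'+sW+\epsilon).$$

The last term is nonnegative. By data processing, it is at most $L(r)$ and at most $\frac p2\log(1+r^2/s^2)$. This proves everything except $L(0+)=0$. For that claim, take $r^2=1-s^2$ and let $s\to0$. By lower semicontinuity, the lower limit of the last term is at least $L(1)$. ∎

### 2.3. Gaussian regularization of the noise

For $t>0$, let $\epsilon_t=\epsilon+\sqrt t\,W$. This vector has a smooth positive density $f_t$. Put $J_t=J(\epsilon_t)$, which is nonincreasing in $t$, and $\mathcal U_t(Z)=I(Z;Z+\epsilon_t)$.

**Lemma 2.3.** *We have*

$$\mathcal U_t(Z)\le\mathcal U(Z)\le\mathcal U_t(Z)+L(\sqrt t),\qquad tJ_t\le2L(\sqrt t). \tag{2.2}$$

*Moreover, $\mathcal U_t(Z)\to\mathcal U(Z)$ as $t\to0$, and $\mathcal U_t(Z)\to0$ as $t\to\infty$.*

*Proof.* The first inequality is data processing. With $Y=Z+\epsilon_t$,

$$\mathcal U(Z)=I(Z;Y\mid W)\le I(Z,W;Y)=\mathcal U_t(Z)+L(\sqrt t).$$

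The score of $\epsilon_t$ is $-\mathbb E[W\mid\epsilon_t]/\sqrt t$. A law with mean $m$ has divergence at least $|m|^2/2$ from $\mathcal N(0,I)$, by the Donsker–Varadhan inequality with the test function $\langle m,\cdot\rangle$. Applying this to the law of $W$ given $\epsilon_t$ yields $tJ_t\le2I(W;\epsilon_t)=2L(\sqrt t)$.

The limit at zero follows from lower semicontinuity. The limit at infinity follows from $\mathcal U_t(Z)\le I(Z;Z+\sqrt tW)\le\|Z\|_2^2/(2t)$. ∎

## 3. Stability estimates

### 3.1. Main results

No assumption is made on the noise unless one is stated. The improvement over the square-root rate rests on the following estimate for the Fisher information of the evidence.

**Proposition 3.1.** *For simple $Z,\tilde Z$ and $t>0$,*

$$|J(Z+\epsilon_t)-J(\tilde Z+\epsilon_t)|\le4\sqrt{p/t}\;J_{t/2}\,\|Z-\tilde Z\|_2 .$$

The right-hand side is linear in the Fisher information of the regularized noise, whereas a direct estimate of $\mathcal U_t$ produces its square root. Integrating over $t$ leads to our first theorem.

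**Theorem 3.2.** *For every noise distribution and every $\delta>0$,*

$$\frac{\delta}{2\sqrt p}\,\sup_{s\ge\delta}\frac{L(s)}s\ \le\ \omega(\delta)\ \le\ 17\sqrt p\;\delta\int_\delta^\infty\frac{L(s)}{s^2}\,ds .$$

*In particular, $\omega(0+)=0$ if $L(1)<\infty$, and $\omega\equiv\infty$ otherwise.*

**Theorem 3.3.** *For every noise distribution and every $\delta>0$,*

$$\frac{L(\delta)}{p+1}\le\omega_4^\circ(\delta)\le3L(\delta).$$

**Theorem 3.4.** *For $0<\alpha<1$, we have $\omega(\delta)=O(\delta^\alpha)$ as $\delta\to0$ if and only if $\eta(\delta)=O(\delta^\alpha)$. If $\eta(\delta)\asymp\delta^\alpha$ with $0<\alpha\le2$, then $\omega_4^\circ(\delta)\asymp\delta^\alpha$ and, for small $\delta$,*

$$\omega(\delta)\asymp\delta^{\min\{\alpha,1\}}\quad(\alpha\ne1),\qquad c\,\delta\le\omega(\delta)\le C\delta\log(1/\delta)\quad(\alpha=1).$$

**Theorem 3.5.** *Suppose that the noise has a density $f$.*

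*(i) If $J(\epsilon)<\infty$, then $\omega(\delta)\le\frac12\sqrt{J(\epsilon)}\,\delta$.*

*(ii) If each distributional derivative $\partial_if$ is a measure of finite total variation $V_i$, then*

$$\omega(\delta)\le\frac{\pi}{2\sqrt3}\Big(\sum_{i=1}^pV_i^2\Big)^{1/2}\delta .$$

*In every dimension, (i) is asymptotically an equality as $\delta\to0$ for standard normal noise, and (ii) for noise uniform on a cube.*

**Remark 3.6.** Among surrogates of accuracy $\delta$, the worst-case divergence $\psi$ is at least $2\eta(\delta)$. When $\eta(\delta)\asymp\delta^\alpha$, a bound of order $\sqrt\psi$ therefore gives at best $\delta^{\alpha/2}$. By Theorem 3.4, this is the true order only for $\alpha=2$. At $\alpha=1$ both $\delta$ and $\delta\log(1/\delta)$ occur (Sections 5.1 and 5.3). Hence the gap in Theorem 3.2 cannot be closed using only the order of $L$.

**Remark 3.7.** Additivity of the noise matters. For the likelihoods $\mathcal N(|z|^{\alpha/2},1)$, the squared Hellinger distance between $z$ and $z+h$ is also $O(|h|^\alpha)$. Yet replacing a signal uniform on $\{0,1\}$ by one uniform on $\{\delta,1\}$ changes the utility by order $\delta^{\alpha/2}$.

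The scheme of smoothing at scale $\delta$ and summing over larger scales is borrowed from approximation theory, where the analogue of our upper bound in Theorem 3.2 is Marchaud's inequality (DeVore and Lorentz, 1993, Chapter 2).

### 3.2. Proof of the main theorems

#### 3.2.1. Proof of Proposition 3.1

Let $Z,\tilde Z$ be simple and $H=Z-\tilde Z$. Write $(\tilde Z,H)=(z_K,h_K)$, where the index $K$ takes finitely many values $k$ with probabilities $w_k>0$. For $t>0$ and $\theta\in\mathbb R$, set

$$Y=\tilde Z+\theta H+\epsilon_t,\qquad q_k(y)=f_t(y-z_k-\theta h_k),\qquad q=\sum_kw_kq_k .$$

Thus $q$ is the evidence density. We also write

$$\sigma=\nabla\log f_t(\epsilon_t),\qquad \rho=\nabla\log q(Y)=\mathbb E[\sigma\mid Y],\qquad u(\theta)=\mathcal U_t(\tilde Z+\theta H).$$

A dot denotes $\partial_\theta$. Since $(\dot q/q)(Y)=-\mathbb E[\langle H,\sigma\rangle\mid Y]$ and $H$ is independent of $\sigma$,

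$$\int\frac{\dot q^2}{q}\le\mathbb E\langle H,\sigma\rangle^2\le J_t\|H\|_2^2. \tag{3.1}$$

The third formula in the next lemma is a form of de Bruijn's identity (Stam, 1959). We include a proof because the noise need not have moments.

**Lemma 3.8.** *With the notation above,*

$$u'(\theta)=-\mathbb E\langle H,\rho\rangle,\qquad u''(\theta)=\mathbb E\big[\langle H,\sigma\rangle\langle H,\rho\rangle\big]-\int\frac{\dot q^2}q,\qquad \partial_tu=\tfrac12\big(J(Y)-J_t\big).$$

*If $\mathbb E[H\mid\tilde Z]=0$, then $u'(0)=0$.*

*Proof.* We first justify the calculus. For every multi-index $\beta$, the variable $(\partial^\beta f_t/f_t)(\epsilon_t)$ is a conditional expectation of a polynomial in $W$. It therefore has moments of all orders, locally uniformly in $t$. We have $\dot q_k=-h_k\cdot\nabla q_k$ and $\partial_tq_k=\frac12\Delta q_k$. So for any derivative $D$ in $(y,\theta,t)$, the ratio $Dq_k/q_k$ has all moments under $q_k$. By Jensen's inequality, $Dq/q$ has all moments under $q$. Also $q_k\le q/w_k$, which gives $q_k\log^2(q_k/q)\le Cq$.

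It follows that all integrands in Section 3.2.1, and all their derivatives, are bounded in $L^1(dy)$ locally uniformly in $(\theta,t)$. We may thus integrate by parts and, by Fubini's theorem, differentiate under the integral sign.

Now $u=\sum_kw_k\int q_k\log(q_k/q)$. For $D=\partial_\theta$ or $D=\partial_t$, the derivatives of the logarithms cancel in the sum, so

$$Du=\sum_kw_k\int Dq_k\,\log(q_k/q).$$

One integration by parts gives the first and third formulas.

Next write $u'=-\int m\cdot\nabla\log q$ with $m=\sum_kw_kh_kq_k$, and note that $\operatorname{div}m=-\dot q$. Then

$$u''=-\int\dot m\cdot\nabla\log q-\int m\cdot\nabla\frac{\dot q}{q}=\mathbb E\big[\langle H,\sigma\rangle\langle H,\rho\rangle\big]-\int\frac{\dot q^2}{q}.$$

Finally, at $\theta=0$ the vector $\rho$ is a function of $(\tilde Z,\epsilon_t)$. It is therefore orthogonal to $H$ when $\mathbb E[H\mid\tilde Z]=0$. ∎

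The first step in the following lemma is a standard integration by parts from the study of the Fisher information; compare Gianazza, Savaré and Toscani (2009).

**Lemma 3.9.** *The evidence satisfies $\int(\Delta\sqrt q)^2\le pJ_{t/2}/t$.*

*Proof.* Let $v=\sqrt q$ and put

$$I_1=\int|\nabla^2v|^2=\int(\Delta v)^2,\qquad I_2=\int\frac{\langle\nabla^2v\,\nabla v,\nabla v\rangle}{v},\qquad I_3=\int\frac{|\nabla v|^4}{v^2}.$$

The divergence of $|\nabla v|^2\nabla v/v$ has integral zero, so

$$2I_2=I_3-\int\frac{|\nabla v|^2\Delta v}{v}\ge I_3-\sqrt{I_1I_3}.$$

Since $\nabla^2q=2v\nabla^2v+2\nabla v\otimes\nabla v$, we obtain

$$\int\frac{|\nabla^2q|^2}{q}=4(I_1+2I_2+I_3)\ge4\big(I_1+2I_3-\sqrt{I_1I_3}\big)\ge\tfrac72I_1 .$$

Now represent $\epsilon_t$ as the independent sum $\epsilon_{t/2}+\sqrt{t/2}\,W'$, and let $\sigma',\sigma''$ be the scores of the two summands. Placing one derivative on each convolution factor gives $(\nabla^2q/q)(Y)=\mathbb E[\sigma'\otimes\sigma''\mid Y]$. Hence $\int|\nabla^2q|^2/q\le J_{t/2}\cdot2p/t$, and the claim follows. ∎

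*Proof of Proposition 3.1.* Differentiating $J(Y)=4\int|\nabla\sqrt q|^2$ and integrating by parts, we find

$$\partial_\theta J(Y)=-4\int\Delta\sqrt q\;\frac{\dot q}{\sqrt q}.$$

By Lemma 3.9, (3.1) and $J_t\le J_{t/2}$, this is at most $4\sqrt{p/t}\,J_{t/2}\|H\|_2$ in absolute value. Integrate over $\theta\in[0,1]$. ∎

#### 3.2.2. Proof of Theorem 3.2

We first show that simple signals suffice.

**Lemma 3.10.** *(a) Let $\Omega:(0,\infty)\to[0,\infty)$ be continuous. Suppose that, for every $\delta>0$, all simple pairs with $\|Z-\tilde Z\|_2\le\delta$ satisfy $|\mathcal U(Z)-\mathcal U(\tilde Z)|\le\Omega(\delta)$. Then $\mathcal U$ is finite on all signals and $\omega\le\Omega$.*

*(b) If in addition $\Omega(0+)=0$, the supremum defining $\omega_r^\circ$ may be restricted to simple pairs.*

*Proof.* (a) Let $\|Z-\tilde Z\|_2\le\delta$. Take an infinite sequence of independent copies of $(Z,\tilde Z)$, and let $(Z_n,\tilde Z_n)$ be drawn from the empirical law of the first $n$. Almost surely these laws converge weakly to that of $(Z,\tilde Z)$, and the empirical distances $\|Z_n-\tilde Z_n\|_2$ converge to $\|Z-\tilde Z\|_2$. By lower semicontinuity, almost surely

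$$\mathcal U(Z)\le\liminf_n\mathcal U(Z_n)\le\liminf_n\mathcal U(\tilde Z_n)+\Omega(\delta).$$

The average of $\mathcal U(\tilde Z_n)$ over the sample $S$ equals $I(\tilde Z_n;\tilde Z_n+\epsilon\mid S)$. This is at most $\mathcal U(\tilde Z)$, because $S\to\tilde Z_n\to\tilde Z_n+\epsilon$ is a Markov chain and $\tilde Z_n$ has the same unconditional law as $\tilde Z$. Fatou's lemma gives $\mathcal U(Z)\le\mathcal U(\tilde Z)+\Omega(\delta)$. Taking $\tilde Z=0$ proves finiteness, and exchanging the two signals proves the bound.

(b) By (a), $\mathcal U$ is continuous in $L^2$. Given an unbiased pair, put $H=Z-\tilde Z$. Choose finite $\sigma$-algebras $\mathcal A_n\subset\mathcal B_n$ that increase to those generated by $\tilde Z$ and by $(Z,\tilde Z)$, respectively. Put $\tilde Z_n=\mathbb E[\tilde Z\mid\mathcal A_n]$ and $H_n=\mathbb E[H\mid\mathcal B_n]$. Then $\mathbb E[H_n\mid\tilde Z_n]=0$ and $\|H_n\|_r\le\|H\|_r$, and $(\tilde Z_n,H_n)\to(\tilde Z,H)$ in $L^2$. ∎

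*Proof of Theorem 3.2.* For the lower bound, let $s\ge\delta$ and $n=\lceil\sqrt p\,s/\delta\rceil\le2\sqrt p\,s/\delta$. Consecutive signals $(j/n)sW$, $0\le j\le n$, are at distance at most $\delta$. Hence $L(s)\le n\,\omega(\delta)$.

For the upper bound we may assume that $L$ is finite. Let $Z,\tilde Z$ be simple with $\|Z-\tilde Z\|_2\le\delta$. By Lemma 3.8, and because $\mathcal U_t\to0$ as $t\to\infty$,

$$\mathcal U_{\delta^2}(Z)-\mathcal U_{\delta^2}(\tilde Z)=\frac12\int_{\delta^2}^\infty\big(J(\tilde Z+\epsilon_t)-J(Z+\epsilon_t)\big)\,dt .$$

Lemma 2.3 gives $J_{t/2}\le4L(\sqrt t)/t$. By Proposition 3.1, the absolute value of the right-hand side is at most

$$8\sqrt p\,\delta\int_{\delta^2}^\infty\frac{L(\sqrt t)}{t^{3/2}}\,dt=16\sqrt p\,\delta\int_\delta^\infty\frac{L(s)}{s^2}\,ds .$$

By (2.2), the difference $\mathcal U-\mathcal U_{\delta^2}$ lies in $[0,L(\delta)]$ for both signals. Removing the regularization therefore costs at most $L(\delta)\le\delta\int_\delta^\infty L(s)s^{-2}\,ds$. Lemma 3.10(a) extends the resulting bound to all pairs.

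Finally, $\delta\int_\delta^\infty L(s)s^{-2}\,ds=\int_1^\infty L(\delta r)r^{-2}\,dr$ tends to zero by Lemma 2.2 and dominated convergence. ∎

#### 3.2.3. Proof of Theorem 3.3

The pair $Z=\delta W/\sqrt{p+1}$, $\tilde Z=0$ is unbiased. It has $\|Z\|_4\le\delta$, because $\mathbb E|W|^4=p(p+2)$. The lower bound now follows from Lemma 2.2.

For the upper bound we may assume that $L$ is finite and, by Lemma 3.10(b), that the pair is simple. Since $H$ is independent of $\sigma$,

$$\big|\mathbb E[\langle H,\sigma\rangle\langle H,\rho\rangle]\big|\le\big\||H|^2\sigma\big\|_2\|\rho\|_2\le J_t\|H\|_4^2 .$$

Together with (3.1), this gives $|u''|\le2J_t\|H\|_4^2$. As $u'(0)=0$, every simple unbiased pair satisfies

$$|\mathcal U_t(Z)-\mathcal U_t(\tilde Z)|\le J_t\|Z-\tilde Z\|_4^2 . \tag{3.2}$$

Note that (3.2) does not use finiteness of $L$. For $t=\delta^2$, its right-hand side is at most $2L(\delta)$ by (2.2). Removing the regularization costs at most $L(\delta)$. ∎

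#### 3.2.4. Proof of Theorem 3.4

**Lemma 3.11.** *There is a constant $C_p$, depending only on $p$, such that*

$$\tfrac16\eta(s)\le L(s)\le C_p\int_0^s\frac{\eta(r)}{r}\,dr .$$

*Proof.* Let $|h|\le s$ and let $Z=\pm h/2$ with equal probabilities. Denote by $P_\pm$ the laws of $\epsilon\pm h/2$ and by $M$ their average. Theorem 3.3 with $\tilde Z=0$ gives

$$3L(s)\ge\mathcal U(Z)=\tfrac12\sum_\pm D_{\rm KL}(P_\pm\,\|\,M)\ge\sum_\pm d_{\rm Hell}^2(P_\pm,M)\ge\tfrac12d_{\rm Hell}^2(P_+,P_-).$$

This proves the first inequality.

For the second, assume that the integral is finite. Then $\eta(0+)=0$, so $\epsilon_t\to\epsilon$ in total variation and $\epsilon$ has a density $f$. With $f_\pm=f(y\pm\sqrt t\,W)$ we have $\sqrt t\,\nabla f_t(y)=\frac12\mathbb E[W(f_+-f_-)]$. Factoring the difference and applying the Cauchy–Schwarz inequality yields

$$t|\nabla f_t(y)|^2\le f_t(y)\,\mathbb E\big[|W|^2(\sqrt{f_+}-\sqrt{f_-})^2\big].$$

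The triangle inequality gives $\eta(\lambda r)\le(1+\lambda)^2\eta(r)$. Dividing by $f_t$ and integrating in $y$, we get

$$tJ_t\le2\,\mathbb E\big[|W|^2(1+2|W|)^2\big]\,\eta(\sqrt t). \tag{3.3}$$

Now let $Z$ be simple and centred. Lemma 3.8 gives $\partial_t\mathcal U_t(Z)\ge-J_t/2$. Combining this with Lemma 2.3 and with (3.2) for $\tilde Z=0$, we obtain

$$\mathcal U(Z)\le J_{s^2}\|Z\|_4^2+\frac12\int_0^{s^2}J_t\,dt .$$

Apply this to simple conditional expectations of $sW$ that converge to $sW$. Lower semicontinuity and the monotonicity of $J_t$ give $L(s)\le(p+\frac32)\int_0^{s^2}J_t\,dt$. It remains to insert (3.3). ∎

*Proof of Theorem 3.4.* By Lemma 3.11, $L(s)=O(s^\alpha)$ if and only if $\eta(s)=O(s^\alpha)$. Also, $\eta(s)\asymp s^\alpha$ implies $L(s)\asymp s^\alpha$. The claim about $\omega_4^\circ$ then follows from Theorem 3.3.

Suppose that $L(s)=O(s^\alpha)$. The integral $\int_1^\infty L(s)s^{-2}\,ds$ is finite by Lemma 2.2. The upper bound in Theorem 3.2 is therefore $O(\delta^\alpha)$, $O(\delta\log(1/\delta))$ or $O(\delta)$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

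For any noise and $\delta\le1$, the lower bound gives $2\sqrt p\,\omega(\delta)\ge\max\{L(\delta),\delta L(1)\}$. This proves the converse implication and the remaining lower estimates. ∎

#### 3.2.5. Proof of Theorem 3.5

We keep the notation of Section 3.2.1. It suffices to bound $|u'(\theta)|$ by the asserted constant times $\|H\|_2$, for all $\theta$ and $t$. We can then let $t\to0$ and apply Lemma 3.10(a).

For (i), the identity $\rho=\mathbb E[\sigma\mid Y]$ gives $\mathbb E\langle\rho,\sigma\rangle=\mathbb E|\rho|^2$. Consequently $\mathbb E|\rho-\sigma/2|^2=J_t/4$. Since $\mathbb E\langle H,\sigma\rangle=0$,

$$|u'(\theta)|=|\mathbb E\langle H,\rho-\sigma/2\rangle|\le\tfrac12\sqrt{J_t}\,\|H\|_2\le\tfrac12\sqrt{J(\epsilon)}\,\|H\|_2 .$$

In (ii), $\|\rho\|_2$ may diverge as $t\to0$. However, $u'$ involves only the conditional means $\gamma_i=\mathbb E[\rho_i\mid K]$, which are centred. We show that these remain bounded in $L^2$.

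**Lemma 3.12.** *For every set $A$ of indices,*

$$\big|\mathbb E[\gamma_i\mathbf 1_{\{K\in A\}}]\big|\le\tfrac12V_i\,B\big(\mathbb P(K\in A)\big).$$

*Proof.* We may assume that $a=\mathbb P(K\in A)$ lies in $(0,1)$. Put $q_A=\sum_{k\in A}w_kq_k$ and $S_\lambda=\{q_A>\lambda q\}$. Then

$$\mathbb E[\gamma_i\mathbf 1_{\{K\in A\}}]=\int\frac{q_A}{q}\,\partial_iq\,dy=\int_0^1\int_{S_\lambda}\partial_iq\,dy\,d\lambda .$$

The function $(q_A-\lambda q)_+$ belongs to the Sobolev space $W^{1,1}(\mathbb R^p)$. Its derivative $\mathbf 1_{S_\lambda}(\partial_iq_A-\lambda\partial_iq)$ thus has integral zero. It follows that

$$\int_{S_\lambda}\partial_iq=\frac1\lambda\int_{S_\lambda}\partial_iq_A=\frac1{1-\lambda}\int_{S_\lambda}\partial_iq_{A^c}.$$

The function $\partial_iq_A$ has integral zero, and its $L^1$-norm is at most $a\int|\partial_if_t|\le aV_i$. Its integral over any set is therefore at most $aV_i/2$ in absolute value. The same holds for $A^c$ with $1-a$ in place of $a$. We conclude by computing

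$$\int_0^1\min\Big\{\frac a\lambda,\frac{1-a}{1-\lambda}\Big\}\,d\lambda=\int_0^a\frac{1-a}{1-\lambda}\,d\lambda+\int_a^1\frac a\lambda\,d\lambda=B(a).\qquad∎$$

Let $F_i$ be the distribution function of $\gamma_i$. Since $\mathbb E\gamma_i=0$, Lemmas 3.12 and 2.1 give

$$\|\gamma_i\|_2^2=\int_{\mathbb R}\mathbb E[\gamma_i\mathbf 1_{\{\gamma_i>x\}}]\,dx\le\frac{V_i}2\int_{\mathbb R}B(F_i(x))\,dx\le\frac{\pi V_i}{2\sqrt3}\|\gamma_i\|_2 .$$

Thus $\|\gamma_i\|_2\le\pi V_i/(2\sqrt3)$. Part (ii) follows from $u'=-\sum_i\mathbb E[H_i\gamma_i]$ and the Cauchy–Schwarz inequality. The two sharpness assertions are proved in Theorem 4.1 and Section 5.1. ∎

## 4. Gaussian likelihood and unbiased surrogates

We return to the noise $\mathcal N(0,\Gamma)$ considered by Duong, Helin and Rojo-Garcia (2023). After multiplying (1.1) by $\Gamma^{-1/2}$, we may take $\Gamma=I$. A surrogate with $L^2$-error $\delta$ then has averaged divergence $\psi=\delta^2/2$.

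Theorem 3.3 gives a quadratic rate for unbiased surrogates in terms of the $L^4$-error. When only $\psi$ is controlled, a logarithmic factor appears.

**Theorem 4.1.** *Let $\epsilon\sim\mathcal N(0,I_p)$. Then $\omega(\delta)\le\sqrt p\,\delta/2$ for all $\delta>0$, and*

$$\lim_{\delta\to0}\frac{\omega(\delta)}{\delta}=\frac{\sqrt p}2,\qquad\lim_{\delta\to0}\frac{\omega_2^\circ(\delta)}{\delta^2\sqrt{\log(1/\delta)}}=\sqrt{\frac2\pi}.$$

*Proof.* The bound on $\omega$ is Theorem 3.5(i). Here $L(s)=\frac p2\log(1+s^2)$, and $\omega(\delta)\ge L(1+\delta/\sqrt p)-L(1)$ gives the first limit.

For the second limit, note that Gaussian noise is the regularization of zero noise at $t=1$. Lemma 3.8 therefore applies to $\mathcal U$ itself, with $\sigma=-\epsilon$.

*Upper bound.* Let $\kappa(R)=\|(|\epsilon|-R)_+\|_2$, so that $\kappa(R)=\exp(-(1+o(1))R^2/4)$. Choose $R=(2+o(1))\sqrt{\log(1/\delta)}$ such that $R\ge1$ and $R\kappa(R)\le\delta$. The function $x\mapsto(|x|-R)_+^2$ is convex. Hence every evidence score $\rho=-\mathbb E[\epsilon\mid Y]$, whatever the signal, satisfies

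$$\|(|\rho|-R)_+\|_2\le\kappa(R)\le\delta/R. \tag{4.1}$$

By Lemma 3.10(b), it suffices to consider a simple unbiased pair with $\|H\|_2\le\delta$. Split $H=H'+H''$, where $H''=H\mathbf 1_{\{|H|>R\}}$. For every evidence score, (4.1) gives

$$\mathbb E\big[|H''|\,|\rho|\big]\le R\,\mathbb E|H''|+\delta^2/R\le2\delta^2. \tag{4.2}$$

Integrating the first derivative along the segment from $\tilde Z+H'$ to $Z$, we get $|\mathcal U(Z)-\mathcal U(\tilde Z+H')|\le2\delta^2$.

Now let $u(\theta)=\mathcal U(\tilde Z+\theta H')$. At $\theta=0$, unbiasedness gives $\mathbb E\langle H,\rho\rangle=0$. So $|u'(0)|=|\mathbb E\langle H'',\rho\rangle|\le2\delta^2$ by (4.2). Using $|H'|\le R$, (3.1) and (4.1), we also have

$$|u''(\theta)|\le R\,\mathbb E\big[|\langle H',\epsilon\rangle|\,|H'|\big]+R\,\|\langle H',\epsilon\rangle\|_2\,\frac\delta R+\delta^2\le\sqrt{2/\pi}\,R\delta^2+2\delta^2 .$$

Altogether,

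$$|\mathcal U(Z)-\mathcal U(\tilde Z)|\le\tfrac12\sqrt{2/\pi}\,R\delta^2+5\delta^2,$$

which is the required upper bound.

*Lower bound.* Signals supported on one coordinate axis reduce the problem to $p=1$. Fix $b>0$. For small $\delta$, put

$$w=\delta^2/b^2,\qquad a=\sqrt{2\log(1/w)}=(2+o(1))\sqrt{\log(1/\delta)}.$$

Let $(\tilde Z,H)$ take each of the values $(\pm a,0)$ with probability $(1-w)/2$, and each of the values $(0,\pm b)$ with probability $w/2$. The pair $(\tilde Z+H,\tilde Z)$ is unbiased, and $\|H\|_2=\delta$.

Let $\varphi$ be the standard normal density. Since $e^{-a^2/2}=w$, the evidence for $\tilde Z+\theta H$ is

$$q(y)=w\,\varphi(y)\Big[(1-w)\cosh(ay)+e^{-\theta^2b^2/2}\cosh(\theta by)\Big].$$

For $\theta\in[0,1]$ and $y\neq0$, we have $(\log q)'(y)/a\to\operatorname{sign}y$ as $\delta\to0$. This ratio is bounded in absolute value by $1+|y|$ once $a\ge\max\{1,b\}$. By Lemma 3.8 and symmetry, the function $u(\theta)=\mathcal U(\tilde Z+\theta H)$ satisfies $u'(0)=0$ and

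$$-u''(\theta)\ge\delta^2\,\mathbb E\big[\epsilon\,(\log q)'(\theta b+\epsilon)\big].$$

We have $\mathbb E[\epsilon\operatorname{sign}(\theta b+\epsilon)]=2\varphi(\theta b)$. Taylor's formula and dominated convergence therefore yield

$$\liminf_{\delta\to0}\frac{u(0)-u(1)}{a\delta^2}\ge\int_0^1(1-\theta)\,2\varphi(\theta b)\,d\theta\ge\varphi(b).$$

The lower limit in the theorem is thus at least $2\varphi(b)$, which tends to $\sqrt{2/\pi}$ as $b\to0$. ∎

**Remark 4.2.** In the lower bound, the averaged model *overestimates* the information gain. Averaging moves a rare signal away from its two common neighbours and so makes it easier to detect.

## 5. Examples

### 5.1. Uniform noise

Let $\epsilon$ be uniform on $[0,1]^p$. Then $\eta(s)\asymp s$, while the Fisher information and the divergence between distinct translates are infinite. Since $V_i=2$, Theorem 3.5(ii) gives

$$\omega(\delta)\le\pi\sqrt{p/3}\;\delta .$$

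To see that the constant is optimal, let $\zeta$ be a logistic variable clipped to $[-M,M]$, with distribution function $F$. Let $Z$ have independent coordinates distributed as $s\zeta$, where $2sM<1$. Each coordinate of the data has density $F(y/s)-F((y-1)/s)$, whose rising and falling parts do not overlap. The noise has entropy zero, so

$$\mathcal U(Z)=ps\int_{\mathbb R}B(F(x))\,dx,\qquad \|Z\|_2\le\pi s\sqrt{p/3}.$$

By the identity in Lemma 2.1, the integral tends to $\pi^2/3$ as $M\to\infty$. Compare $Z$ with $\tilde Z=0$, and let first $s\to0$ and then $M\to\infty$. This gives $\omega(\delta)/\delta\to\pi\sqrt{p/3}$.

Theorem 3.5(ii) also covers every log-concave noise density. Such a density is unimodal along lines and decays exponentially, so it has bounded variation.

### 5.2. Singular and rough densities

For gamma noise with density proportional to $y^{k-1}e^{-y}$ on $(0,\infty)$ and $0<k<2$, direct integration gives $\eta(s)\asymp s^k$. For $k\ge1$ the density has bounded variation. Theorems 3.2, 3.4 and 3.5 therefore give $\omega(\delta)\asymp\delta^{\min\{k,1\}}$ for every $k>0$.

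Next let $0<\alpha<1$ and consider the Weierstrass density

$$f(y)=1+c\sum_{j\ge0}2^{-j\alpha/2}\cos(2\pi2^jy),\qquad0\le y\le1,$$

where $c>0$ is so small that $f\ge1/2$. It is $\alpha/2$-Hölder on $[0,1]$, so $\eta(s)=O(s^\alpha)$. On the other hand, $\mathbb E\cos(2\pi2^j\epsilon)=\frac c22^{-j\alpha/2}$ changes sign when $\epsilon$ is translated by $2^{-j-1}$. Translations of size up to $s$ thus move the noise by order $s^{\alpha/2}$, both in total variation and in Hellinger distance.

By Theorem 3.4, $\omega(\delta)\asymp\delta^\alpha$. The utility is therefore stable with twice the Hölder exponent that the likelihood has in either metric.

### 5.3. A logarithmic loss at the critical exponent

Let $g(x)=1+\frac12\cos2\pi x$ and consider the density

$$f(y)=3\sum_{j\ge1}4^{-j}g(4^jy)\,\mathbf 1_{[2j,2j+1]}(y).$$

**Proposition 5.1.** *For this noise, $\eta(\delta)\asymp L(\delta)\asymp\delta$ and $\omega(\delta)\asymp\delta\log(1/\delta)$.*

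*Proof.* Under a translation by $z\in(0,1)$, different blocks do not meet. The $j$th block contributes at most $C4^{-j}(z+\min\{1,16^jz^2\})$ to the squared Hellinger distance, and these terms sum to $O(z)$. The jump at $y=2$ gives a matching lower bound. By Lemma 3.11 and Theorem 3.4, only the lower bound on $\omega$ remains.

Let $Z_z$ be uniform on $\{0,z\}$. Then $\mathcal U(Z_z)=\int\Phi(f(y),f(y-z))\,dy$, where

$$\Phi(a,b)=\frac{a\log a+b\log b}2-\frac{a+b}2\log\frac{a+b}2$$

is homogeneous of degree one. Define $\Theta(x,v)=\Phi(g(x),g(x-v))$ and $\Psi(v)=\int_0^1\Theta(x,v)\,dx$. Both functions are smooth and $1$-periodic in each variable. We have $\mathcal U(Z_z)=3\sum_j4^{-j}A_j(z)$, where $0\le A_j\le\log2$ and

$$A_j(z)=\int_z^1\Theta(4^jy,4^jz)\,dy+\frac{\log2}2\Big(\int_0^z+\int_{1-z}^1\Big)g(4^jy)\,dy .$$

Differentiating and averaging over complete periods gives, uniformly in $j$ and $z$,

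$$A_j'(z)=4^j(1-z)\Psi'(4^jz)+O(1). \tag{5.1}$$

The average of $g(x)$ and $g(x-v)$ is $1+\frac12\cos(\pi v)\cos(2\pi x-\pi v)$. Hence $\Psi(v)=\Lambda(\frac12)-\Lambda(\frac12\cos\pi v)$, where

$$\Lambda(b)=\int_0^1(1+b\cos2\pi x)\log(1+b\cos2\pi x)\,dx$$

is even and strictly convex. It follows that $\Psi'>0$ on $(0,\frac12)$.

Let $z\in[\frac13,\frac13+\delta]$ with $\delta$ small. Since $4^j\equiv1\pmod3$, the fractional part of $4^jz$ lies in $[\frac13,\frac5{12}]$ whenever $4^j\delta\le\frac1{12}$. By (5.1), each such $j$ contributes at least $(c-C4^{-j})\delta$ to $\mathcal U(Z_{1/3+\delta})-\mathcal U(Z_{1/3})$, with $c>0$. The number of these indices is of order $\log(1/\delta)$. The remaining indices contribute $O(\delta)$ in total, because $0\le A_j\le\log2$. The two signals can be coupled within distance $\delta$, which proves the claim. ∎

## 6. Conclusion

For additive noise, the linear problem with a normal prior governs the stability of the expected information gain for all priors and observation maps. It gives the exact Hölder exponent for general surrogates and the exact order for unbiased surrogates with $L^4$-control. By (2.1), the estimates hold uniformly over the design space and bound the utility lost by optimizing the surrogate. On the scale $\eta(\delta)\asymp\delta^\alpha$, the square-root rate is sharp only in the regular case $\alpha=2$.

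Our moduli describe the worst case, and a particular model may converge faster. We have not optimized the dependence on $p$ in Theorems 3.2 and 3.3. We also have no necessary and sufficient condition for Lipschitz stability at $\alpha=1$. Sections 5.1 and 5.3 show that such a condition must use more than the order of the Hellinger modulus.
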